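# On the Existence of Tracking Control Lyapunov Functions for Vehicles with Dual Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual relative degree control barrier functions (DRD-CBFs) are assembled from a safe controller for an integrator chain and a tracking control Lyapunov function (CLF), whose existence is assumed. We ask which safe controllers admit one. We study vehicles with one thrust axis, least-squares thrust, unconstrained angular rates, and an integrator CBF with compact superlevel sets. For the driftless unicycle and controllers with nondegenerate zeros, we give a complete answer. A global tracking CLF exists if and only if the controller has exactly one zero, its Jacobian there has positive determinant and is not symmetric positive definite, and the controller is not an outward normal field of any simple closed curve. We construct this CLF and compute the supremum of the possible decay rates, which decides when a DRD-CBF exists. Under a constant nonzero drift, such as gravity, we show that no global tracking CLF exists unless the controller commands zero thrust somewhere on its attractor.

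## I. Introduction

Control barrier functions (CBFs) [1] reduce the design of safe controllers to a pointwise inequality, but they are hard to find for underactuated robots. A common remedy is to design a CBF for a reduced-order model and subtract a Lyapunov function that certifies tracking of that model [2]. Bahati, Cosner, Cohen, Bena, and Ames [3] developed this idea for systems with *dual relative degree*, such as unicycles and quadrotors. They choose the thrust by least squares and use a *tracking CLF* to remove the remaining error by steering. They note that a global tracking CLF may fail to exist, and give an extra condition under which safety still follows. They do not determine when one exists.

Later constructions are also not global. Mirtaba and Cohen [4] certify vector field tracking for quadrotors on domains that exclude zero thrust or the antipodal attitude. De Sa and Ames [5] build certificates around a local choice of desired attitude, assuming a nonvanishing commanded force. They list the existence of tracking certificates among the unresolved issues of hierarchical design.

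The known obstructions do not decide the question. They concern stabilization of a point [6], or stabilization and invariance of compact sets with nonzero Euler characteristic [7], [8]. A tracking CLF need not stabilize any prescribed compact set. Moreover, where the commanded thrust is zero, the tracking error vanishes at every attitude. We show that one such point can remove the obstruction, while a second one restores it.

We make three contributions, for vehicles with one thrust axis, angular rate inputs, and an integrator CBF with compact superlevel sets.

1. A global tracking CLF can exist only if the safe controller commands zero thrust on its attractor (Theorem 1).
2. For driftless kinematic vehicles in any dimension, a controller with nondegenerate zeros must have exactly one. This suffices when the zero is hyperbolic and all reduced trajectories converge (Theorem 2).
3. For the driftless unicycle, we characterize existence for every controller with nondegenerate zeros, and find the supremum of the achievable rates (Theorem 3). Stability of the zero is not required, while obstacles are never allowed.

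## II. Technical Background

### A. Vehicles with Dual Relative Degree

Consider a vehicle with position $y\in\mathbb R^p$, $p\ge2$, and attitude $\eta\in Q$:

$$y^{(r)}=d+b(\eta)u_1,\qquad \dot\eta=g_2(\eta)u_2. \tag{1}$$

Here $d$ is a constant drift, the inputs are unconstrained, and the columns of the smooth map $g_2$ span $T_\eta Q$. Either $Q=\mathbb S^{p-1}$ and $b(\eta)=\eta$, or $p=3$, $Q=SO(3)$, and $b(R)=Re_z$. In both cases $b:Q\to\mathbb S^{p-1}$ is a submersion that is not null-homotopic. For $SO(3)$, it lifts to the Hopf map.

Disregarding inputs that do not move $b$, system (1) has dual relative degree $(r,1)$ in the sense of [3]. The unicycle has $(p,r)=(2,1)$. The quadrotor with rate inputs has $(p,r)=(3,2)$ and $d=-ge_z$.

Let $\xi=(y,\dots,y^{(r-1)})$ range over a connected open set $\Omega\subseteq\mathbb R^{pr}$. A smooth controller $\hat k$ for the integrator chain $\dot\xi=A\xi+Bv$ gives the *reduced model* $\dot\xi=F(\xi):=A\xi+B\hat k(\xi)$, with flow $\varphi_t$.

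**Assumption 1.** There are $\gamma,\varepsilon>0$ and a smooth $h_0:\Omega\to\mathbb R$ with compact superlevel sets such that, on $\Omega$:

$$\nabla h_0^\top F>-\gamma h_0+\tfrac1\varepsilon\|B^\top\nabla h_0\|^2. \tag{2}$$

Inequality (2) is the one used in [3], and compactness is our addition. The field $F$ points strictly into $\mathcal C_0:=\{h_0\ge0\}$ and carries every compact set into $\mathcal C_0$ in finite time. Hence $\Omega$ deformation retracts onto $\mathcal C_0$, and the *attractor* $\mathcal A:=\bigcap_{t\ge0}\varphi_t(\mathcal C_0)$ attracts compact sets uniformly.

The commanded thrust is $\tilde k:=\hat k-d$. The least-squares input $u_1=b^\top\tilde k$ gives:

$$\dot\xi=F(\xi)+Be(\xi,b),\qquad e(\xi,b):=(bb^\top-I)\tilde k(\xi). \tag{3}$$

Completing the square in (2) yields:

$$\dot h_0\ge-\gamma h_0-\tfrac\varepsilon4\|e\|^2. \tag{4}$$

### B. Tracking CLFs and DRD-CBFs

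Since $\dot\eta$ is arbitrary, the definition in [3] takes the following form.

**Definition 1** (Tracking CLF [3]). Let $O\subseteq\Omega$ be open. A $C^1$ function $V$ on $O\times Q$ is a *tracking CLF on $O$ with rate $\lambda>0$* if, for some $\beta>0$:

$$V\ge\beta\|e\|^2,\qquad \partial_\eta V=0\implies\nabla_\xi V^\top(F+Be)\le-\lambda V. \tag{5}$$

We call $V$ *global* if $O=\Omega$, and *tight* if $V=0$ whenever $\tilde k=\|\tilde k\|b$.

The planar candidate of [3], adapted from [9], has this vanishing property:

$$G:=\|\tilde k\|^2-\|\tilde k\|\,b^\top\tilde k\ \ge\ \tfrac12\|e\|^2. \tag{6}$$

Given a global tracking CLF, a *DRD-CBF* is a function

$$h=h_0-V/\mu,\qquad \mu>0,\qquad \lambda\ge\gamma+\frac{\varepsilon\mu}{4\beta}. \tag{7}$$

Every DRD-CBF is a CBF [3, Thm. 1]. Since $\mu$ is free, a DRD-CBF exists for given $(h_0,\hat k,\gamma,\varepsilon)$ exactly when some global tracking CLF has rate $\lambda>\gamma$. If $V$ is tight, then $\{h\ge0\}$ projects onto all of $\mathcal C_0$.

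We also use three classical facts about smooth planar vector fields [10], [11].

- A nonempty compact forward invariant set without zeros contains a periodic orbit (Poincaré–Bendixson).
- A periodic orbit that bounds a disk in the domain encloses a zero.
- Suppose a field with nondegenerate zeros points into a compact connected region with smooth boundary. Then the signs of its Jacobian determinants at the zeros sum to one minus the number of holes (Poincaré–Hopf).

## III. Main Theoretical Contribution

### A. Testing and Synthesizing Tracking CLFs

Our necessary conditions come from releasing the vehicle at one point with every attitude at once. The feedback is obtained by Artstein's argument [12].

**Lemma 1.** *Let $V$ be a tracking CLF on $O$ with rate $\lambda$. For each $\delta\in(0,1]$ there is a smooth feedback $u_2$ under which:*

$$\beta\|e(t)\|^2\le V(t)\le\exp(-\lambda t)V(0)+\delta. \tag{8}$$

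*If $V$ is global and Assumption 1 holds, the solutions starting in a given compact set exist for all $t\ge0$. They stay in a compact set $L\times Q$ that does not depend on $\delta$.*

*Proof.* By (5), each state has a neighborhood on which some constant input gives $\dot V<\lambda(\delta-V)$. This inequality is affine in $u_2$, so a partition of unity gives a smooth feedback satisfying it everywhere. This proves (8). Then $e$ is bounded, so (4) bounds $h_0$ from below, uniformly in $t$ and $\delta$. ∎

The *fan* from $\xi_0$ is the family of closed-loop solutions starting at $(\xi_0,\eta)$, $\eta\in Q$. We write $\xi_t(\eta)$ and $b_t(\eta)$ for their outputs and thrust axes. The map $b_t$ is homotopic to $b$, which gives the following property.

**(P)** *If $v:Q\to\mathbb R^p\setminus\{0\}$ is null-homotopic, then $b_t^\top v$ vanishes somewhere on $Q$.*

Indeed, otherwise $b_t^\top v$ has constant sign, and a straight-line homotopy in $\mathbb R^p\setminus\{0\}$ joins $b_t$ to $v$ or to $-v$.

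For sufficiency, note that $V(\xi,\cdot)$ has a maximum, at which steering cannot decrease it. The function (6) places this maximum opposite to $\tilde k$. We instead treat its location as a design variable.

**Lemma 2.** *Suppose $\tilde k\ne0$ on $O$, and let $b_{\rm des}=\tilde k/\|\tilde k\|$. Let a smooth function $W$ and a smooth map $n:O\to\mathbb S^{p-1}$ satisfy:*

$$n^\top\tilde k\ge0,\qquad W\ge\|\tilde k\|^2,\qquad \nabla W^\top\big(F+Be(\xi,n)\big)\le-\lambda W.$$

*Then the following is a tight tracking CLF on $O$ with rate $\lambda$:*

$$V=W\,\frac{\|b-b_{\rm des}\|^2}{\|b-b_{\rm des}\|^2+\|b+n\|^2}. \tag{9}$$

*Proof.* Since $\|b_{\rm des}+n\|^2\ge2$, the denominator lies in $[1,8]$. Since $\|e\|$ is the distance from $\tilde k$ to the line $\mathbb Rb$, we have $\|e\|\le\|\tilde k\|\|b-b_{\rm des}\|$. Thus $V\ge\|e\|^2/8$.

The inversion $\iota(b)=(b+n)/\|b+n\|^2$ maps $\mathbb S^{p-1}\setminus\{-n\}$ diffeomorphically onto a hyperplane, and:

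$$\frac{\|b-b_{\rm des}\|^2}{\|b+n\|^2}=\|b_{\rm des}+n\|^2\,\|\iota(b)-\iota(b_{\rm des})\|^2.$$

So $\partial_\eta V=0$ only at $b=b_{\rm des}$ and $b=-n$. At the first point, $V$ and its gradient vanish. At the second, the fraction in (9) attains its global maximum $1$, so $V=W$ and $\nabla_\xi V=\nabla W$. Since $e(\xi,-n)=e(\xi,n)$, (5) holds. ∎

We obtain $W$ from a converse Lyapunov construction. A *gauge* is a function that is positively homogeneous of degree two, and smooth and positive away from the origin.

**Lemma 3.** *Let $0\in\Omega$, and let $w$ be a smooth field on $\Omega\setminus\{0\}$ whose trajectories all converge to $0$. Suppose a gauge $U$ satisfies $\nabla U^\top w\le-\lambda U$ near $0$, with $\lambda>0$. Let $c$ be continuous on $\Omega$ and $O(\|\xi\|^2)$ at $0$. Then some smooth positive $W$ on $\Omega\setminus\{0\}$ is a multiple of $U$ near $0$ and satisfies $W\ge c$ and $\nabla W^\top w\le-\lambda W$.*

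*Proof.* Take a small set $D=\{U\le a\}$. Multiply $w$ by a positive function so that its flow is complete and $\dot U=-U$ on $D\setminus\{0\}$. Every orbit crosses $\partial D$ once and transversally, so this flow identifies $\Omega\setminus\{0\}$ with $\partial D\times\mathbb R$.

In these coordinates, $U_1=a\exp(-t)$ extends $U|_D$ and has compact sublevel sets in $\Omega$. It satisfies $\nabla U_1^\top w=-\ell U_1$, where $\ell>0$ is continuous and $\ell\ge\lambda$ on $D\setminus\{0\}$.

Choose $C>0$ with $CU\ge c$ on $D$. Set $W=CU_1\exp\chi(U_1)$, where $\chi$ is smooth, nondecreasing, and zero near $0$. The decay rate of $W$ along $w$ is $\ell\,(1+U_1\chi'(U_1))$. Both inequalities hold once $\chi$ and $\chi'$ are large enough functions on $[a,\infty)$. ∎

### B. The Effect of Drift

**Theorem 1.** *Consider (1) under Assumption 1.*

*(a) If a global tracking CLF exists, then $\tilde k$ vanishes somewhere on $\mathcal A$.*

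*(b) If $d\ne0$, no global tracking CLF is tight.*

*(c) Suppose the reduced model has a globally attractive equilibrium with Hurwitz linearization. Then a global tracking CLF exists if and only if $d=0$.*

*Proof.* (a) Suppose $\tilde k\ne0$ on $\mathcal A$. Take any fan, with $L$ as in Lemma 1, and choose $T$ such that $\tilde k\neq0$ on $\varphi_T(L)$. The maps $v_t=\tilde k\circ\varphi_T\circ\xi_t$ are bounded away from zero, uniformly in $t$ and $\delta$. They are null-homotopic because $v_0$ is constant.

For large $t$ and small $\delta$, (8) makes $e$ uniformly small on $[t,t+T]$. By Grönwall's inequality, $\xi_{t+T}$ is then uniformly close to $\varphi_T\circ\xi_t$. Hence $(I-b_{t+T}b_{t+T}^\top)v_t$ is uniformly small. By (P), it equals $v_t$ at some point of $Q$, a contradiction.

(b) Let $V$ be global and tight. By (a), $\tilde k(\xi_0)=0$ for some $\xi_0$, so $V(\xi_0,\cdot)=0$. The fan from $\xi_0$ therefore satisfies $\beta\|e\|^2\le\delta$ at all times. For fixed $t$, it follows that $\xi_t\to\varphi_t(\xi_0)$ uniformly as $\delta\to0$.

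If the constant vector $v=\tilde k(\varphi_t(\xi_0))$ were nonzero, (P) would give solutions with $\|e(t)\|\to\|v\|$, which is impossible. So $\tilde k=0$, that is, $y^{(r)}=d$, along the bounded trajectory $\varphi_t(\xi_0)$. This forces $d=0$.

(c) Here $\mathcal A$ is the equilibrium, where $\tilde k=-d$, so necessity follows from (a). Conversely, let $d=0$ and center coordinates at the equilibrium. Choose a quadratic gauge that decays near it at some rate $2\lambda>0$. The function $G$ in (6) is $C^1$, and

$$c:=\lambda^{-1}\max_b|\nabla_\xi G^\top F+\lambda G|$$

is continuous and $O(\|\xi\|^2)$. Lemma 3 gives $W\ge c$ with $\nabla W^\top F\le-2\lambda W$.

Set $V=W+G$. If $\partial_\eta V=0$, then $e=0$, and so $\dot V+\lambda V\le-\lambda W+\lambda c\le0$. ∎

This obstruction is global. On bounded sets, the drift itself can supply the decay.

**Corollary 1.** *Let $d\ne0$, let $O$ have compact closure in $\Omega$, and let $\tilde k\ne0$ on $O$. Suppose that $p=2$ or that $b_{\rm des}$ omits some direction on $O$. Then tight tracking CLFs on $O$ exist for every rate.*

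*Proof.* The circle and the punctured sphere carry smooth unit tangent fields. Composing one with $b_{\rm des}$ gives $n\perp\tilde k$, and $y^{(r)}=d$ when $b=n$. Apply Lemma 2 with $W=C\exp(-\lambda\,d^\top y^{(r-1)}/\|d\|^2)$ and $C$ large. ∎

### C. Driftless Kinematic Vehicles

For the rest of Section III, let $r=1$ and $d=0$. Writing $k=\hat k=\tilde k$, system (3) becomes:

$$\dot y=bb^\top k(y). \tag{10}$$

**Assumption 2.** The Jacobian $Dk$ is invertible at every zero of $k$.

By (2), the zeros lie in the interior of $\mathcal C_0$, so there are finitely many.

By uniqueness of solutions, a fan from $y_0$ with $k(y_0)\ne0$ never reaches a zero. Thus (P) applies to $v=k\circ y_t$. At each time $t$, some solution of the fan has $b\perp k$, hence $e=-k$, and so:

$$\beta\|k(y(t))\|^2\le\exp(-\lambda t)\max_\eta V(y_0,\eta)+\delta. \tag{11}$$

A certificate of tracking therefore forces some trajectories to approach a zero of $k$ exponentially fast.

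Place a zero at the origin and let $M=Dk(0)$. For a gauge $U$, define:

$$H[U](y):=\frac{\|My\|\|\nabla U\|-\nabla U^\top My}{2U}=\max_{\|b\|=1}\frac{-\nabla U^\top bb^\top My}{U}. \tag{12}$$

The equality holds because $\frac12(vw^\top+wv^\top)$ has least eigenvalue $\frac12(v^\top w-\|v\|\|w\|)$. The function $H[U]$ is nonnegative and homogeneous of degree zero.

If $\min H[U]>\lambda>0$, the maximum is attained at the unit bisector $n_0(y)$ of $My$ and $-\nabla U$. This field is smooth and homogeneous of degree zero. Since $k=My+O(\|y\|^2)$, for small $y\ne0$ we have:

$$n_0^\top My>0,\qquad n_0^\top k>0,\qquad\nabla U^\top n_0n_0^\top k\le-\lambda U. \tag{13}$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, let $0$ be the only zero of $k$, and let $U$ be a gauge.*

*(a) Every global tracking CLF has rate at most $\max H[U]$.*

*(b) Let $n$ be a smooth unit field on $\Omega\setminus\{0\}$ with $n^\top k>0$ and $Dn=O(1/\|y\|)$ at $0$. Suppose all trajectories of $w=nn^\top k$ converge to $0$, and $\nabla U^\top w\le-\lambda U$ near $0$, with $\lambda>0$. Then a tight global tracking CLF with rate $\lambda$ exists.*

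*Proof.* (a) Let $\lambda'>\max H[U]$. On a small set $\{U\le a\}$, every solution of (10) satisfies $\dot U\ge-\lambda'U$. Hence a fan starting on $\{U=a\}$ satisfies $U\ge a\exp(-\lambda't)$ for all $t$. On $L$ we have $\|k\|^2\ge cU$ for some $c>0$. Insert these bounds in (11), let $\delta\to0$, and then let $t\to\infty$. This gives $\lambda\le\lambda'$.

(b) Apply Lemma 3 with $c=\|k\|^2$, and then Lemma 2 on $\Omega\setminus\{0\}$. Near $0$, both $Dn$ and $Db_{\rm des}$ are $O(1/\|y\|)$. So $V=O(\|y\|^2)$ and its derivative is $O(\|y\|)$. Its extension by zero is $C^1$ and satisfies (5). ∎

**Theorem 2.** *Consider (10) under Assumptions 1 and 2.*

*(a) If a global tracking CLF exists, then $k$ has exactly one zero.*

*(b) If $k$ has exactly one zero, it is hyperbolic, and every trajectory of $k$ converges, then a tight global tracking CLF exists.*

*(c) If, in (b), $M$ is symmetric, then the supremum of the rates of global tracking CLFs is $2\|M\|$, where $\|M\|$ is the spectral norm.*

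*Proof.* (a) Theorem 1(a) gives at least one zero. Suppose the zeros are $z_1=0,z_2,\dots,z_N$ with $N\ge2$. Choose disjoint balls $B_j$ centered at them, small enough that:

- on $B_1$, $k(y)=\bar M(y)y$ with $\bar M$ continuous and invertible;
- for $j\ge2$, some vector $c_j$ is linearly independent of every $y\in B_j$.

Let $\chi_j\ge0$ be bump functions supported in $B_j$ with $\chi_j(z_j)=1$, and define:

$$\Phi(y,b)=(b^\top k)\,y+\chi_1\bar M^{-1}b+\sum_{j\ge2}\chi_jc_j.$$

Suppose $e=0$, so that $k=sb$ with $s=b^\top k$. Then $\Phi$ equals $(s^2+\chi_1)\bar M^{-1}b$ on $B_1$, equals $sy+\chi_jc_j$ on the other balls, and equals $sy$ elsewhere. In each case $\Phi\ne0$.

Now release fans from all points of a path joining $z_1$ to $z_2$. They stay in a compact set $L\times Q$, on which $\Phi\ne0$ whenever $\|e\|$ is small enough. By (8), for large $t$ and small $\delta$, evaluating $\Phi$ on these fans at time $t$ gives a homotopy of maps $Q\to\mathbb R^p\setminus\{0\}$.

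Fans from zeros do not move in position. The homotopy therefore joins $M^{-1}b_t$ to the constant $c_2$. This is impossible, since $b$ is not null-homotopic.

(b) The stable manifold of the zero is all of $\Omega$, so $M$ is Hurwitz. Apply Lemma 4(b) with $n=k/\|k\|$ and a quadratic Lyapunov function $U$ for $M$.

(c) Lemma 4(a) with $U=\|y\|^2$ gives the upper bound. For the lower bound, fix $0<\lambda<2\|M\|$ and a unit vector $u$ with $Mu=-\|M\|u$. Let $U_j=\|y\|^2\exp(j\,u^\top y/\|y\|)$. On the unit sphere:

$$2H[U_j]=\|My\|\|q_j\|-q_j^\top My,\qquad q_j=2y+j(I-yy^\top)u.$$

We claim that $\min H[U_j]>\lambda$ for large $j$. Otherwise, take a subsequence with unit vectors $y_j\to y_\infty$ and $H[U_j](y_j)\le\lambda$. After passing to a further subsequence, there are two cases.

- If $q_j$ converges, then $y_\infty=\pm u$. Since $q_j^\top y_j=2$, the limit of $H[U_j](y_j)$ is at least $2\|M\|$.
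- If $\|q_j\|\to\infty$, every limit of $q_j/\|q_j\|$ is orthogonal to $y_\infty$, while $My_\infty$ is not. So $H[U_j](y_j)\to\infty$.

Both cases are contradictions, which proves the claim.

Take $n_0$ from (13) for such a gauge. Interpolate between $n_0$ near $0$ and $k/\|k\|$ outside a small ellipsoid $\{-y^\top My\le a\}$, and normalize. Inside the ellipsoid, both fields make an acute angle with $k$ and strictly decrease $-y^\top My$. So Lemma 4(b) applies. ∎

### D. The Driftless Unicycle

Let $p=2$, and let $J$ be the rotation by $\pi/2$. Near any point where $k\ne0$, the flow-box theorem for $Jk$ gives a function whose gradient is a positive multiple of $k$. This function is nondecreasing along (10). Hence *the unicycle can cross an orbit of $Jk$ only in the direction of $k$*, however it steers. This is the mechanism of Carathéodory's inaccessibility principle, and it gives a local obstruction that needs neither assumption.

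**Lemma 5.** *Let $p=2$, $k(0)=0$, and $\det Dk(0)<0$. Then (10) has no tracking CLF on any neighborhood of $0$.*

*Proof.* Suppose $V$ is one. Applying (5) at a maximizer of $V(0,\cdot)$ shows that $V(0,\cdot)=0$.

The field $Jk$ also has a saddle at $0$. Choose smooth coordinates $(a_1,a_2)$ whose axes are its stable and unstable manifolds. Then $k^\top dy=f_1a_2\,da_1+f_2a_1\,da_2$ with $f_1,f_2$ smooth. The determinant condition gives $f_1f_2>0$ at $0$. Reversing $a_1$ if needed, we have $f_1,f_2>0$ on a small closed square $S$ centered at $0$.

In the positive quadrant of $S$, the orbits of $Jk$ satisfy $d\log a_2/d\log a_1=-f_1/f_2$. Each joins the top side to the right side, and $k$ crosses it away from the origin. So a solution starting at $y_0$ in this quadrant satisfies $\|k\|\ge c(y_0)>0$ while it stays in $S$.

Next, we keep a fan inside $S$. Let $(z_u,z_s)$ be unstable and stable eigencoordinates of $Dk(0)$. Take a small box $\{|z_u|\le2\rho,\ |z_s|\le\rho\}\subset S$. There is $e_0>0$ such that, whenever $\|e\|\le e_0$, the velocity $k+e$ strictly increases $|z_u|$ where $|z_u|\ge\rho$, and strictly decreases $|z_s|$ where $|z_s|=\rho$.

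Multiply the closed-loop field of Lemma 1 by a smooth cutoff in $z_u$. Take it equal to $1$ for $|z_u|\le\rho$, positive for $|z_u|<2\rho$, and zero otherwise. Choose $y_0$ in the positive quadrant with $|z_u|,|z_s|<\rho$ and $V(y_0,\cdot)<\beta e_0^2$. For small $\delta$, the slowed fan from $y_0$ has $\|e\|\le e_0$ and stays in the box forever.

By (P), at each time $t$ one of its solutions has $k+e=0$. That solution lies in $\{|z_u|<\rho\}$. It has always been there, because no solution returns from $\{|z_u|\ge\rho\}$. It was therefore never slowed and satisfies (11). For large $t$ and small $\delta$, this contradicts $\|k\|\ge c(y_0)$. ∎

An *outward cycle* is a smooth simple closed curve in $\Omega$ along which $k$ is a positive multiple of the outward normal.

To state the optimal rate, suppose $\det M>0$ and set:

$$\begin{gathered}\sigma=\tfrac12\operatorname{tr}M,\qquad \nu=\tfrac12|M_{21}-M_{12}|,\qquad\kappa=\sqrt{\sigma^2+\nu^2-\det M},\\ m(\phi)=(m_1,m_2)=(\sigma+\kappa\cos2\phi,\ \nu-\kappa\sin2\phi).\end{gathered} \tag{14}$$

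Let $\lambda_0=\max\{0,2(\kappa-\sigma)\}$, and define:

$$\begin{gathered}\mathcal I(\lambda)=\int_0^{2\pi}\frac{m_2(m_1+\lambda)-\|m\|\sqrt{\lambda^2+2\lambda m_1}}{m_1^2}\,d\phi,\\ \lambda^\star(M)=\inf\{\lambda>\lambda_0:\mathcal I(\lambda)<0\}.\end{gathered} \tag{15}$$

The Appendix shows that the singularities at $m_1=0$ are removable. When $\kappa=0$, the formula reduces to $\lambda^\star=\sqrt{\sigma^2+\nu^2}-\sigma$.

**Theorem 3.** *Consider (10) with $p=2$ under Assumptions 1 and 2. A global tracking CLF exists if and only if:*

*(i) $k$ has exactly one zero;*

*(ii) its Jacobian $M$ there has $\det M>0$ and is not symmetric positive definite;*

*(iii) $k$ has no outward cycle.*

*In that case $\lambda^\star(M)>0$. Every rate $\lambda<\lambda^\star(M)$ is achieved by a tight global tracking CLF, and no global tracking CLF has rate $\lambda>\lambda^\star(M)$.*

*Proof.* If (i) holds and $\det M>0$, then Poincaré–Hopf shows that $\mathcal C_0$ is a disk. Hence $\Omega$ is simply connected. We use this in both directions.

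**Necessity.** Theorem 2(a) gives (i), and Lemma 5 gives $\det M>0$. Lemma 4(a) and Lemma 6(b) in the Appendix give $\lambda\le\lambda^\star$. Then (ii) follows from Lemma 6(c).

Suppose an outward cycle bounds a closed disk $\Delta\subset\Omega$. The maximum of $V$ on $\Delta\times\mathbb S^1$ is positive. At a maximizer, $\partial_\eta V=0$ and $\nabla_yV=\alpha k$ for some $\alpha\ge0$. Thus $\dot V=\alpha(b^\top k)^2\ge0$, contradicting (5).

**Sufficiency.** By Lemma 6(c), $\lambda^\star>0$. Fix $0<\lambda<\lambda^\star$. Lemma 6(a) gives a gauge $U$ with $\min H[U]>\lambda$. Choose $D=\{U\le a\}\subset\operatorname{int}\mathcal C_0$ so that (13) holds on $D\setminus\{0\}$. We will extend $n_0$ to a field satisfying Lemma 4(b).

Call a vector $v$ at $y$ *admissible* if $k(y)^\top v>0$ and, in addition, $v$ points strictly inward when $y\in\partial\mathcal C_0$ or $y\in\partial D$. This condition is open in $(y,v)$, and the admissible vectors at each point form a convex cone. The field $k$ is admissible outside $D$, and $n_0$ is admissible on $D\setminus\{0\}$. A piecewise smooth path is admissible if its one-sided tangents are. Its corners can be rounded, and its small translates are admissible.

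*Step 1: every point has an admissible path into $\operatorname{int}D$.* Let $R$ be the union of $\operatorname{int}D$ and the starting points of such paths. This set is open and connected, and it contains $D$.

Suppose $R\ne\Omega$. The closed set $\Omega\setminus R$ is forward invariant under $k$ and contains no zero. By Poincaré–Bendixson, it contains a periodic orbit of $k$, which lies in $\operatorname{int}\mathcal C_0$. This orbit encloses $0$, and hence encloses $R$. So $\partial R$ is a nonempty compact subset of $\operatorname{int}\mathcal C_0\setminus D$.

On that open set, the fields $\pm Jk+\alpha k$ are admissible for all $\alpha>0$. Take a short orbit segment of $Jk$ there with one endpoint in $R$. For small $\alpha$, one of these fields leads from the other endpoint into the open set $R$, so both endpoints lie in $R$. It follows that $\partial R$ is invariant under $Jk$.

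Hence $\partial R$ contains a periodic orbit $\Sigma$ of $Jk$, which again encloses $R$. By (iii), $k$ points inward along $\Sigma$. A point of $R$ close to $\Sigma$ is therefore reached from $\Sigma$ along $k$. So $\Sigma$ meets $R$, which is impossible because $R$ is open and $\Sigma\subset\partial R$.

*Step 2: combine the paths into one field.* Averaging their tangents could create periodic orbits. We prevent this with a divergence inequality, which is preserved under sums. This use of convexity follows Rantzer's density functions [13] and the Bendixson–Dulac criterion [10].

Let $\mathcal N=\mathcal C_0\setminus\operatorname{int}D$. For $y\in\mathcal N$, take a smooth admissible path $c:[-\tau,1]\to\Omega$, with $\tau>0$, $c(0)=y$, and $c(1)\in\operatorname{int}D$. On a thin strip, $\Psi(t,s)=c(t)+sJ\dot c(t)$ is a local diffeomorphism and $\partial_t\Psi$ is admissible.

Choose smooth functions $f(t),g(s)\ge0$ whose product is compactly supported inside the strip, with $f(0),f'(0),g(0)>0$. Require $f'\ge0$ except on a final part of the strip that $\Psi$ maps into $\operatorname{int}D$. Define:

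$$X_y(z)=\sum_{\Psi(t,s)=z}\frac{f(t)g(s)\,\partial_t\Psi}{|\det D\Psi|}.$$

This field is smooth. For every test function $\zeta$, a change of variables and an integration by parts give:

$$\int X_y^\top\nabla\zeta\,dz=-\iint f'g\,(\zeta\circ\Psi)\,dt\,ds.$$

Hence $\operatorname{div}X_y=\sum f'g/|\det D\Psi|$. On $\mathcal N$, the field $X_y$ is admissible or zero and has nonnegative divergence. Near $y$, it is admissible and has positive divergence. By compactness, a finite sum $X$ of these fields is admissible with $\operatorname{div}X>0$ throughout $\mathcal N$.

*Step 3: every trajectory of $X$ in $\mathcal N$ enters $D$.* Otherwise, $\mathcal N$ contains a periodic orbit of $X$. It surrounds $D$, since $X$ has no zero in $\mathcal N$. The flux of $X$ out of the annulus between this orbit and $\partial\mathcal C_0$ is negative. This contradicts $\operatorname{div}X>0$.

Finally, interpolate from $X$ to $k$ in a thin collar outside $\mathcal C_0$, where both increase $h_0$. Interpolate from $X$ to $n_0$ in a thin collar inside $D$, where both decrease $U$. Normalizing gives a unit field $n$ with $n^\top k>0$ that equals $n_0$ near $0$. Every trajectory of $nn^\top k$ enters $\mathcal C_0$, then enters $D$, and converges to $0$. Lemma 4(b) completes the proof. ∎

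Combining Theorem 3 with (7) settles the existence of DRD-CBFs for this system.

**Corollary 2.** *For the driftless unicycle under Assumptions 1 and 2, a DRD-CBF exists for $(h_0,k,\gamma,\varepsilon)$ if and only if (i)–(iii) hold and $\gamma<\lambda^\star(M)$. It can then be chosen so that its safe set projects onto all of $\mathcal C_0$.*

**Remark 1.** A function $h_0-V/\mu$ can be a CBF even when $V$ is not a global tracking CLF. In particular, [3, Cor. 1] allows (5) to fail on an exceptional set. Our negative results show when no choice of $V$ makes that set empty.

## IV. Case Study: Unicycle

### A. Treadmill and Obstacles

The treadmill example of [3] uses $\hat k=-\rho P^{1/2}y$, with $\rho>0$ and $P\succ0$. This controller satisfies Assumption 1 with $h_0=1-y^\top Py$, small $\gamma$, and large $\varepsilon$. By Theorem 1(c), it has no global tracking CLF at any nonzero belt speed.

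With the belt stopped, Theorem 2(c) gives every rate below $2\rho\sqrt{\lambda_{\max}(P)}$. For comparison, evaluating (5) at $b=-b_{\rm des}$ shows that (6) has rate $\lambda$ exactly when:

$$k^\top Dk\,k\le-\tfrac\lambda2\|k\|^2. \tag{16}$$

So (6) reaches only $2\rho\sqrt{\lambda_{\min}(P)}$. Moving the maximum, as in (9), replaces the slowest mode of the controller by the fastest.

For the driftless unicycle under Assumptions 1 and 2, a single hole in $\mathcal C_0$ rules out global tracking CLFs. Lemma 5 applies in unbounded workspaces as well. It covers any controller with a nondegenerate saddle, such as those that obstacles force on navigation functions [14].

### B. Circulation

Let $d=0$, $h_0=4-\|y\|^2$, and:

$$k(y)=(1-\|y\|^2)y+\nu Jy,\qquad\nu>0.$$

Assumption 1 holds with $\gamma=1$ and $\varepsilon=4$, since (2) reduces to $\|y\|^4-2\|y\|^2+2>0$. The origin is an unstable focus, so (16) fails.

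However, $Jk$ strictly decreases $\|y\|$, so there is no outward cycle. By Theorem 3, a global tracking CLF exists for every $\nu>0$, and $\lambda^\star=\sqrt{1+\nu^2}-1$. A DRD-CBF with $\gamma=1$ exists exactly when $\nu>\sqrt3$.

Replacing $\nu$ by $1-4\|y\|^2$ preserves both assumptions, (i), and (ii). It also makes $\|y\|=1/2$ an outward cycle, so condition (iii) cannot be dropped.

## V. Case Study: Quadrotor

For the quadrotor, $\tilde k=0$ is a command to fall freely. Under Assumption 1, Theorem 1 rules out every tight global tracking CLF. It rules out all global tracking CLFs if the safe controller never commands free fall on its attractor. This covers every stabilizing linear position controller, with $h_0$ a constant minus a quadratic Lyapunov function.

Theorem 1(a) also holds with moment inputs, provided $V\to\infty$ as the angular velocity grows, uniformly on compact sets of $(\xi,\eta)$. This condition keeps the solutions of Lemma 1 bounded, and the proof applies to the fan started at zero angular velocity. It therefore covers backstepping functions of the form used in [3].

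With rate inputs, Corollary 1 provides a substitute. Suppose $\tilde k$ is neither zero nor directed straight down anywhere on $\mathcal C_0$. Then (9) gives a tight tracking CLF of any rate on a neighborhood $O$ of $\mathcal C_0$. The computation in [3, Thm. 1] is pointwise, so (7) satisfies the CBF inequality on $O\times SO(3)$, including at inverted attitudes.

## VI. Conclusion

For the driftless unicycle, with compact superlevel sets of $h_0$ and nondegenerate zeros of the controller, we determined when global tracking CLFs and DRD-CBFs exist. We also found the supremum of the tracking rates. For the wider class (1), we obtained necessary conditions and partial converses.

Three questions remain open. We have not decided when the rate $\lambda^\star$ itself is attained. We have not classified driftless controllers with nonconvergent trajectories for $p\ge3$. Nor have we treated non-tight CLFs under drift when the controller commands zero thrust on its attractor.

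## Appendix

We show that (15) is the best decay rate of a planar gauge. Integration over one revolution is a classical device for planar homogeneous systems; see, for example, [15].

**Lemma 6.** *Let $M\in\mathbb R^{2\times2}$ have $\det M>0$.*

*(a) If $0<\lambda<\lambda^\star$, some gauge satisfies $\min H[U]>\lambda$.*

*(b) If $\lambda>\lambda^\star$, some gauge satisfies $\max H[U]<\lambda$.*

*(c) $\lambda^\star=0$ if and only if $M$ is symmetric positive definite.*

*Proof.* After an orthogonal change of coordinates, $My=(\sigma+i\nu)y+\kappa\bar y$ in complex notation. Then (14) gives the radial and angular components of $My/\|y\|$ at polar angle $\phi$.

Each smooth $2\pi$-periodic function $s$ with zero mean defines a gauge $U=\|y\|^2\exp(2\int_0^\phi s)$. By (12), $H[U]=\mathcal H(\phi,s(\phi))$, where:

$$\mathcal H(\phi,s)=\|m\|\sqrt{1+s^2}-m_1-sm_2.$$

This function is strictly convex in $s$, with infimum $|m_1|-m_1$. The maximum of this infimum over $\phi$ is $\lambda_0$.

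The closed disk of center $(\sigma,\nu)$ and radius $\kappa$ misses the origin, and $\nu\ge0$. Hence $m_2>0$ wherever $m_1=0$. So $\|m\|+m_2>0$ everywhere, and $\mathcal H\to\infty$ uniformly as $s\to-\infty$.

For $\lambda>\lambda_0$, the equation $\mathcal H=\lambda$ therefore has exactly one root $s_\lambda(\phi)$ with $\partial_s\mathcal H<0$. By the implicit function theorem, this root is smooth and strictly decreasing in $\lambda$. It tends to $-\infty$ as $\lambda\to\infty$. Squaring the equation gives:

$$m_1^2s^2-2(m_1+\lambda)m_2s+\|m\|^2-(m_1+\lambda)^2=0.$$

When $m_1\ne0$, $s_\lambda$ is the smaller root of this quadratic, which is the integrand in (15). Thus $\mathcal I(\lambda)=\int_0^{2\pi}s_\lambda\,d\phi$ is strictly decreasing, and $\lambda^\star$ is finite.

(a) If $\lambda<\lambda_0$, there is an open arc on which $\mathcal H>\lambda$ for every $s$. Take $s$ to be a large negative constant outside this arc, and adjust it inside the arc to obtain zero mean.

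If $\lambda\ge\lambda_0$, choose $\lambda'\in(\lambda,\lambda^\star)$. Then $\mathcal I(\lambda')\ge0$, and $s=s_{\lambda'}-\mathcal I(\lambda')/2\pi$ has zero mean. Since $s\le s_{\lambda'}$, it gives $\mathcal H\ge\lambda'$.

(b) Choose $\lambda'\in(\lambda^\star,\lambda)$. The function $s_{\lambda'}$ has negative mean and gives $\mathcal H=\lambda'$.

Next, let $\bar s=m_2/\sqrt{m_1^2+\alpha^2}$ with $0<\alpha<\lambda-\lambda_0$. Its mean is nonnegative, because $m_1$ is even in $\phi$ and $m_2-\nu$ is odd. Moreover:

$$\mathcal H(\phi,\bar s)=\frac{\|m\|\sqrt{\|m\|^2+\alpha^2}-m_2^2}{\sqrt{m_1^2+\alpha^2}}-m_1\le\sqrt{m_1^2+\alpha^2}-m_1\le\lambda_0+\alpha<\lambda.$$

Some convex combination of $s_{\lambda'}$ and $\bar s$ has zero mean. By convexity, it gives $\mathcal H<\lambda$.

(c) If $\lambda_0>0$, then $\lambda^\star>0$ and $M$ is not positive definite. Suppose $\lambda_0=0$, so that $m_1\ge0$. As $\lambda\downarrow0$, the root $s_\lambda$ increases to $m_2/m_1$, read as $+\infty$ where $m_1=0$. Monotone convergence and the same symmetry give:

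$$\lim_{\lambda\downarrow0}\mathcal I(\lambda)=\int_0^{2\pi}\frac{\nu}{m_1}\,d\phi\in[0,\infty].$$

If $\nu>0$, then $M$ is not symmetric and this limit is positive, so $\lambda^\star>0$. If $\nu=0$, then $m_1>0$ and $M$ is symmetric positive definite. The limit is then zero, so $\mathcal I<0$ on $(0,\infty)$ and $\lambda^\star=0$. ∎
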